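# A Square-Root Law for Qualitative Synthesis in Affine Parametric Interval Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bart, Delahaye, Lime, Monfroy and Truchet encode parameter synthesis for Parametric Interval Markov Chains (pIMCs) as constraint problems of linear size, with at least one Boolean variable per state. We determine how far these encodings can be improved. Consider pIMCs of size $m$ with $k\le m$ parameters and affine interval endpoints. For consistency and qualitative reachability, the number of Boolean or integer variables that a mixed-integer convex encoding needs in the worst case is $\Theta(\sqrt{km})$. It is $(1+o(1))\sqrt{2km}$ when $k$ and $m/k$ tend to infinity. The upper bound is attained by linear constraints of polynomial size. The lower bound is unconditional and holds for encodings of any size. In the same regime, describing all solutions without auxiliary variables costs $2^{(1+o(1))\sqrt{2km}}$ in the worst case. For fixed $k$ these problems are decidable in time $2^{\sqrt{2km}}$ times a polynomial, and under the Strong Exponential Time Hypothesis no smaller constant in the exponent works for every $k$. For quantitative reachability there is no such saving: encodings by quadratic constraints over real and Boolean variables need linear size already with one parameter.

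## 1 Introduction

Interval Markov chains [10] describe a probabilistic system by bounds on its transition probabilities. Parametric Interval Markov Chains [4,5] (pIMCs for short) let these bounds depend on parameters. The basic synthesis question asks for which parameter values the specification has an implementation, possibly one that reaches or avoids a given label. The answer need not be convex, even if all endpoints are affine in the parameters. Indeed, an implementation only has to respect the intervals of the states it visits, so synthesis involves a discrete choice of which states to keep.

The first algorithms [4,5] unfold this choice into a formula over the parameters, of exponential size. Bart et al. [1] instead introduce a Boolean variable per state and a real variable per transition, and obtain encodings of linear size. They leave the representation of all solutions as future work. Petrucci and van de Pol [14] later gave a co-inductive characterisation of consistency, and algorithms that compute all solutions using polyhedra. We know of no lower bound for these encodings or representations, and of no general upper bound that is subexponential in the size when parameters are few. For the neighbouring model of parametric Markov chains, reachability is polynomial for a fixed number of parameters [7] and hard when that number is unbounded [11]. Integer variables have also been counted in combinatorial optimisation [3,16], for formulations that capture a convex hull. Synthesis requires the solution set itself, which is the setting of Lubin, Vielma and Zadik [12].

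In this paper we measure the discrete choice in terms of the size $m$ (states plus transitions) and the number $k\le m$ of parameters. Endpoints are affine, as in [5]. This is the case in which the qualitative encodings of [1] have linear atoms. We make four contributions.

First, we encode consistency and qualitative reachability by polynomially many linear constraints with at most $\sqrt{2km}+k\log(47m/k)+1$ Boolean variables (Theorem 1). For instance, a pIMC with $n$ states, $O(n)$ transitions and a fixed number of parameters needs $O(\sqrt n)$ Boolean variables, where [1] uses $n$.

Second, we construct pIMCs showing that this is optimal (Theorem 2). The order of magnitude is right for all $k\le m$, and the constant $\sqrt2$ is right when $k$ and $m/k$ grow. Neither unbounded integers nor arbitrary convex constraints help. In the latter regime, the same pIMCs force every formula over the parameters alone to have total degree $2^{(1-o(1))\sqrt{2km}}$, which is again optimal. Hence no data structure built from polynomial tests of bounded degree on the parameters can always represent all solutions in polynomial size.

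Third, we show that the same exponent governs the time needed to decide these properties, assuming the Strong Exponential Time Hypothesis (Theorem 3).

Finally, we show that the quantitative encoding of [1] has optimal size, up to a constant factor, among encodings with quadratic atoms over real and Boolean variables. This holds with a single parameter (Theorem 4).

The constructions are in the body of the paper and the proofs are in the Appendix.

## 2 Background

Logarithms are in base 2. Rational numbers are written in binary, and "poly" denotes a polynomial in $m$ and the bit length of the input.

**Parametric Interval Markov Chains.** A pIMC $\mathcal P=(S,s_0,P,V,Y)$ has a finite set of states $S$, an initial state $s_0$, a labelling $V$ and a set $Y$ of $k$ parameters. Each pair of states carries an interval $P(s,t)=[\ell_{st},u_{st}]$ whose endpoints are functions of the parameters. The pIMC is *affine* if these functions are affine with rational coefficients. It is *simple* if each is a rational constant or a single parameter.

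A *valuation* is a point $v\in[0,1]^k$. Under $v$, an interval is empty unless $0\le\ell_{st}\le u_{st}\le1$. We write $\mathrm{Succ}(s)$ for the set of states $t$ with $P(s,t)\neq[0,0]$, call these pairs $(s,t)$ *transitions*, and call $|\mathrm{Succ}(s)|$ the *degree* of $s$. As in [1], the *size* of $\mathcal P$ is its number of states plus its number of transitions.

Let $\mathcal M$ be a finite labelled Markov chain with initial state $x_0$ and transition function $\pi$. There are two ways for $\mathcal M$ to implement $\mathcal P$ under $v$.

- *Once-and-for-all:* $\mathcal M$ has the states, initial state and labels of $\mathcal P$, and $\pi(s)(t)\in P(s,t)$ for all reachable $s$ and all $t$.
- *At-every-step:* some relation $\mathcal R$ contains $(x_0,s_0)$ and has the following property. If $(x,s)\in\mathcal R$, then $x$ and $s$ have the same label, and each successor $x'$ of $x$ can be given a distribution $\delta(x')$ on $\{t\mid(x',t)\in\mathcal R\}$ so that $\sum_{x'}\pi(x)(x')\,\delta(x')(t)\in P(s,t)$ for all $t$.

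**Solution sets.** Let $\mathrm{Cons}(\mathcal P)$ be the set of valuations that admit an implementation. Given a label $\alpha$, let $\mathrm{Reach}(\mathcal P,\alpha)$ and $\mathrm{Avoid}(\mathcal P,\alpha)$ be the sets of valuations that admit one reaching $\alpha$ with positive probability and with probability zero, respectively. We call these three the *qualitative solution sets*. In the terms of [1], existential consistency and existential reachability say that the first and the second are nonempty. Universal reachability says that the third is empty.

**Encodings.** We use two measures of the complexity of a set $Z\subseteq\mathbb R^k$.

**Definition 1.** A *mixed-integer convex encoding* of $Z$ with $b$ integer variables is a convex set $K\subseteq\mathbb R^k\times\mathbb R^a\times\mathbb R^b$, for some $a$, such that
$$Z=\{v\mid (v,y,z)\in K\text{ for some }y\in\mathbb R^a,\ z\in\mathbb Z^b\}.$$
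We write $\mathrm{int}(Z)$ for the least possible $b$.

This covers every constraint problem with $b$ Boolean variables whose real solutions form a convex set once the Booleans are fixed. It suffices to take for $K$ the convex hull of all solutions, which adds no point above a vertex of $[0,1]^b$. The consistency encoding of [1] is of this kind for affine pIMCs, with $b=|S|$.

**Definition 2.** A *description* of $Z$ is a Boolean combination of polynomial equations and inequalities, in the parameters only, that defines $Z$. Its *total degree* is the sum of the degrees of the distinct nonzero polynomials in it. We write $\mathrm{desc}(Z)$ for the least total degree of a description.

Thus $\mathrm{desc}(Z)$ bounds from below the number of distinct linear tests in any formula, list of polyhedra or decision diagram for $Z$. To bound $\mathrm{int}(Z)$ we use the following tool.

**Lemma 1 (Midpoint lemma [12]).** *If $Z$ contains $N$ points such that the midpoint of any two of them is outside $Z$, then $\mathrm{int}(Z)\ge\log N$.*

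**Viable sets.** Fix a valuation and let $R\subseteq S$. An *$R$-choice* at $s$ is a distribution $\mu$ with support in $R$ such that $\mu(t)\in P(s,t)$ for all $t\in S$. The set $R$ is *viable* if each of its states has an $R$-choice. A union of viable sets is viable. The next two lemmas restate known characterisations [4,5,14] in the form we need.

**Lemma 2.** *A state $s$ has an $R$-choice iff*

**(1)** $0\le\ell_{st}\le u_{st}\le1$ *for all* $t\in\mathrm{Succ}(s)$, *and* $\sum_t\ell_{st}\le1$;

**(2)** $\ell_{st}\le0$ *for all* $t\in\mathrm{Succ}(s)\setminus R$;

**(3)** $\sum_{t\in\mathrm{Succ}(s)\cap R}u_{st}\ge1$.

*In that case, a given $t\in\mathrm{Succ}(s)\cap R$ has positive probability in some $R$-choice at $s$ iff*

**(4)** $u_{st}>0$ *and* $\sum_{t'\ne t}\ell_{st'}<1$.

Fix a qualitative solution set $Z$. For Avoid, let $T$ be the set of states not labelled $\alpha$, and otherwise let $T=S$. A pair $(R,E)$ is *admissible* if $s_0\in R\subseteq T$ and $E$ is as follows. For Reach, $E$ is the set of transitions of a path in $R$, without repeated states, from $s_0$ to a state labelled $\alpha$. Otherwise $E=\emptyset$. Let $Q(R,E)$ be the set of valuations satisfying (1)–(3) at all states of $R$ and (4) on all transitions of $E$.

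**Lemma 3.** *Under either semantics, $Z$ is the union of the sets $Q(R,E)$ over all admissible pairs.*

## 3 Qualitative Properties

The Boolean variables of [1] spell out the set $R$ of Lemma 3. We show that far fewer bits determine a suitable pair $(R,E)$, and then that no further saving is possible.

### 3.1 An Encoding with Few Boolean Variables

Let $\mathcal P$ be affine, with $k$ parameters and size at most $m$, where $1\le k\le m$. We spend one bit on each state of large degree. States of small degree only perform a limited number of linear tests on the valuation, so we treat them all together by naming a cell of a hyperplane arrangement.

Let $h(d)$ be the number of states of degree greater than $d$, and choose $d\in\mathbb N$ minimising $kd+h(d)$. States of degree at most $d$ are *narrow*, and the others are *wide*.

**Lemma 4.** $kd+h(d)\le\sqrt{2km}$.

The *tests* of $\mathcal P$ are the following affine functions:

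- for each transition $(s,t)$, the six functions $\ell_{st}$, $u_{st}-\ell_{st}$, $1-u_{st}$, $-\ell_{st}$, $-u_{st}$ and $\sum_{t'\neq t}\ell_{st'}-1$;
- for each state $s$, the function $1-\sum_t\ell_{st}$;
- for each parameter $p$, the functions $p$ and $1-p$;
- for each narrow state $s$ and each $U\subseteq\mathrm{Succ}(s)$, the function $\sum_{t\in U}u_{st}-1$.

A valuation $v$ *passes* a test $\varphi$ if $\varphi(v)\ge0$. We write $v\sim v'$ if $v$ and $v'$ pass the same tests. Whatever $R$ is, such valuations agree on conditions (1), (2) and (4) at all states, and on condition (3) at narrow states.

**Lemma 5.** *There is a polynomial-time procedure that, given $\mathcal P$, reads words of a fixed length of at most $kd+k\log(47m/k)+1$ bits, such that for every valuation $v$ some word yields a valuation $v'\sim v$.*

A *code* consists of such a word and of $h(d)$ bits giving a set $H$ of wide states. It is decoded in polynomial time as follows.

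1. Compute $v'$ from the word.
2. Initialise $R$ to $T$ minus the wide states outside $H$. While some narrow state of $R$ has no $R$-choice under $v'$, delete it.
3. By a graph search, find $E$ such that $(R,E)$ is admissible and the transitions of $E$ satisfy (4) under $v'$. Return $(R,E)$.

The code is rejected if a step fails. Note that step 2 never checks the wide states, which may well have no $R$-choice under $v'$.

**Lemma 6.** *For every $v\in Z$, some code is decoded into a pair $(R,E)$ with $v\in Q(R,E)$.*

We take the bits of the code as the only Boolean variables, and simulate the decoder by linear constraints over real variables. This gives the upper bound.

**Theorem 1.** *Let $Z$ be a qualitative solution set of an affine pIMC with $k$ parameters and size at most $m$, where $1\le k\le m$. Let*
$$b=\sqrt{2km}+k\log(47m/k)+1 .$$

*(a) One can compute in polynomial time a system of strict and non-strict linear inequalities, over real variables and at most $b$ Boolean variables, whose solutions project onto $Z$.*

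*(b) $Z$ is a union of at most $2^b$ sets, each defined by at most $8m$ linear inequalities. These sets can be listed, and the emptiness of $Z$ decided, in time $2^b\cdot\mathrm{poly}$.*

### 3.2 A Matching Lower Bound

Call a state *alive* under a valuation if it belongs to the greatest viable set. A *sink* is a state whose only transition is a loop with interval $[1,1]$. Sinks are always alive. A *gate* is a state whose intervals all have the form $[0,u]$ with $u\in[0,1]$, and we call $u$ the *weight* of the transition. By Lemma 2, a gate is alive iff the weights towards its alive successors sum to at least 1.

We use gates to read the digits of the parameters. To read a digit we must subtract the preceding ones, which requires their negations, but gates are monotone. Reading each digit and its negation separately would lose a factor $\sqrt2$ in the result. Instead, we read $2r$ parameters in parallel and force exactly $r$ of their $i$-th digits to be 1. A digit is then 0 iff at least $r$ of the others are 1, which is a monotone condition. This is Berkowitz's way of removing negations from slice functions [2]. It remains to enforce "at most $r$ ones", which is not monotone. A single state bounding the sum of the parameters does so for all positions at once.

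Let $r,n\ge1$, and put
$$g=2r,\qquad w_i=(r+2)^{-i},\qquad W_i=w_1+\dots+w_i,\qquad \eta=w_{n+1},\qquad C=rW_n+\eta .$$
Since $r\sum_{l>i}w_l=\frac r{r+1}w_i$, we have
$$r(W_n-W_i)+\eta<w_i\qquad(0\le i\le n).\tag{5}$$
In particular $C<1$.

**Definition 3.** The *block* $\mathcal B(r,n)$ has parameters $p_1,\dots,p_g$, sinks $z_0,\dots,z_g$, and the following states, for $1\le i\le n$ and $1\le j\le g$:

- a gate $x_{ij}$ with weight $p_j$ to $z_1$, weight $1-W_i$ to $z_0$, and weight $w_l$ to $\bar x_{lj}$ for each $l<i$;
- a gate $\bar x_{ij}$ with weight $1/r$ to $x_{ij'}$ for each $j'\ne j$;
- a gate $c_i$ with weight $1/r$ to each of $x_{i1},\dots,x_{ig}$;
- a state $e$ with interval $[1-C,1]$ to $z_0$ and interval $[p_j,1]$ to $z_j$ for each $j$;
- an output gate $o$ with weight $1/(n+1)$ to each of $c_1,\dots,c_n,e$.

Call a matrix $\beta\in\{0,1\}^{n\times g}$ *balanced* if each row has exactly $r$ ones. Let $a_\beta\in\mathbb R^g$ have coordinates $\sum_iw_i\beta_{ij}$, and define the simplex
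$$\Delta_\beta=\{a_\beta+y\mid y\ge0,\ \textstyle\sum_jy_j\le\eta\}\subseteq[0,1]^g .$$

**Example 1.** For $r=1$ and $n=2$, these simplices are four triangles with legs of length $1/27$. Their right-angle corners are $(0,\frac49)$, $(\frac19,\frac39)$, $(\frac39,\frac19)$ and $(\frac49,0)$.

**Proposition 1.** *The gate $o$ is alive under $v$ iff $v\in\Delta_\beta$ for some balanced $\beta$. In that case $x_{ij}$ is alive iff $\beta_{ij}=1$. If $\beta\ne\beta'$ are balanced, the midpoint of $a_\beta$ and $a_{\beta'}$ lies in none of these simplices.*

For $1\ll g\ll n$, a block has size about $gn^2/2$ and produces about $2^{gn}$ simplices. Placing $k/g$ blocks side by side gives size $m\approx kn^2/2$ and exponent $kn\approx\sqrt{2km}$. This leads to our main result.

**Theorem 2.** *Fix one of the three kinds of qualitative solution sets and either semantics. Let $I(k,m)$ and $D(k,m)$ be the largest values of $\mathrm{int}(Z)$ and $\mathrm{desc}(Z)$ over affine pIMCs with $k$ parameters and size at most $m$.*

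*(a) As $k$ and $m/k$ tend to infinity,*
$$I(k,m)=(1+o(1))\sqrt{2km}\qquad\text{and}\qquad\log D(k,m)=(1+o(1))\sqrt{2km}.$$
*Both lower bounds are attained by simple pIMCs whose only cycles are the loops on sinks.*

*(b) For all $m\ge33$ and $1\le k\le m$, we have $\sqrt{km}/94\le I(k,m)\le9\sqrt{km}$.*

**Remark.** The pIMCs in (a) have $(2+o(1))\sqrt{2km}$ states. So, as a function of the number of states alone, the one Boolean variable per state of [1] is optimal within a factor $2+o(1)$.

### 3.3 Solving Time

Theorem 2 concerns encodings that preserve all solutions. One might hope to do better when only satisfiability matters. We rule this out under the Exponential Time Hypothesis (ETH) and its strong form (SETH) [8,9], by evaluating a propositional formula on the digits read by a block.

**Theorem 3.** *Let $m$ denote the size of the input pIMC. The following hold for existential consistency, existential reachability and universal reachability.*

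*(a) For each fixed $k\ge1$, the problem is decidable in time $2^{\sqrt{2km}}\cdot\mathrm{poly}$ on affine pIMCs with $k$ parameters.*

*(b) Under SETH, for every $\varepsilon\in(0,1)$ there is a $k$ such that it is not decidable in time $2^{(1-\varepsilon)\sqrt{2km}}\cdot\mathrm{poly}$ on simple pIMCs with $k$ parameters.*

*(c) Under ETH, it is not decidable in time $2^{o(\sqrt m)}\cdot\mathrm{poly}$ on affine pIMCs with one parameter.*

## 4 Quantitative Properties

We now ask for the valuations under which some implementation reaches $\alpha$ with probability at least $\lambda$. For simple pIMCs, the encoding that [1] passes to its solver has real and Boolean variables and atoms of degree at most 2. Its size, counted as variables plus atoms, is $O(m)$. Section 3 might suggest that few parameters allow a square-root saving here too. They do not.

The pIMC $\mathcal Q_n$ has one parameter $p$ and two sinks $\top$ and $\bot$. Only $\top$ is labelled $\alpha$. The other states are listed below, where $1\le i\le n$ and a single value $c$ stands for $[c,c]$.

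| State | Transitions |
|---|---|
| $y_1$ | $p$ to $\top$; $[0,1]$ to $\bot$ |
| $y_2$ | $p$ to $\bot$; $[0,1]$ to $\top$ |
| $y_3$ | $p$ to $y_2$; $[0,1]$ to $\top$ |
| $A_0$ | $\frac12$ to $y_1$; $\frac12$ to $\top$ |
| $B_0$ | $\frac12$ to $y_2$; $\frac12$ to $\bot$ |
| $A_i$ | $[0,\frac12]$ to each of $A_{i-1},B_{i-1}$; $\frac12$ to $\bot$ |
| $B_i$ | $[\frac16,\frac13]$ to each of $A_{i-1},B_{i-1}$; $18^{-i}$ to $\top$; $\frac12-18^{-i}$ to $\bot$ |
| $s_0$ | $\frac14$ to each of $A_n,B_n$; $2^{-n-2}$ to $y_3$; $\frac12-2^{-n-2}$ to $\bot$ |

Up to scaling and an additive constant, $A_n$ and $B_n$ together compute the maximum of $2^{n-1}$ tangents to the parabola $p^2$, and $y_3$ subtracts the parabola. The tangents come from repeatedly folding the parameter range, an idea that Yarotsky [18] uses to approximate squaring by neural networks.

**Theorem 4.** *For $n\ge1$, the pIMC $\mathcal Q_n$ is simple, with one parameter, size $9n+24$ and degrees at most 4. There is a rational $\lambda\in(0,1)$ such that, under either semantics, the valuations admitting an implementation that reaches $\alpha$ with probability at least $\lambda$ form the set*
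$$Z_n=\{3^{-1}\pm3^{-2}\pm\dots\pm3^{-n}\}.$$
*Moreover:*

*(a) $\mathrm{int}(Z_n)\ge n-1$ and $\mathrm{desc}(Z_n)\ge2^{n-1}$.*

*(b) Every constraint problem over real and Boolean variables, with polynomial atoms of degree at most 2, whose solutions project onto $Z_n$ has size at least $(n-1)/5$.*

## 5 Conclusion and Future Work

For affine pIMCs with $1\ll k\ll m$, qualitative synthesis involves asymptotically $\sqrt{2km}$ bits of discrete choice in the worst case. This is both the number of integer variables of the best encoding and the logarithm of the size of the best explicit answer. Quantitative synthesis can involve a linear number of bits with a single parameter.

Our encoding is polynomial in size, where those of [1] are linear, and we make no claim about its performance in solvers. We do not know whether $O(\sqrt{km})$ Boolean variables can be combined with size $O(m)$. The exact constant in Theorem 2 for fixed $k$, in particular for $k=1$, also remains open.

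## A Complements to Section 2

**Proof of Lemma 1.** Take an encoding $K$ with $b$ integer variables, and lift each of the $N$ points to some $(v,y,z)\in K$ with $z\in\mathbb Z^b$. If $N>2^b$, two of the vectors $z$ are congruent modulo 2. The midpoint of the two lifts lies in $K$ and has an integral last component. So the midpoint of the two points lies in $Z$, a contradiction. ∎

**Proof of Lemma 2.** Conditions (1)–(3) are clearly necessary. If they hold, then as $\mu$ ranges over the box $\prod_{t\in R}[\ell_{st},u_{st}]$, the sum of its coordinates covers an interval containing 1. The value 0 is allowed outside $R$, so there is an $R$-choice. The possible values of $\mu(t)$ are those satisfying
$$\ell_{st}\le\mu(t)\le u_{st}\qquad\text{and}\qquad\sum_{t'\ne t}\ell_{st'}\le1-\mu(t)\le\sum_{t'\in R\setminus\{t\}}u_{st'} .$$
The largest is $\min(u_{st},\,1-\sum_{t'\ne t}\ell_{st'})$, which gives (4). ∎

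**Proof of Lemma 3.** Let $v\in Q(R,E)$ with $(R,E)$ admissible. Each state is the source of at most one transition of $E$. By Lemma 2 we can therefore pick $R$-choices at the states of $R$ that are positive on $E$. Give the other states arbitrary distributions. This is a once-and-for-all implementation that never leaves $R$, and it reaches or avoids $\alpha$ as required.

Every once-and-for-all implementation is an at-every-step implementation, through the identity relation on its reachable states. For the converse inclusion it thus suffices to consider an at-every-step implementation $\mathcal M$ under $v$ with the required property.

Fix a function $\delta$ for each pair in $\mathcal R$. Draw an edge from $(x,s)$ to $(x',t)$ when $\pi(x)(x')\delta(x')(t)>0$, and consider the pairs reachable from $(x_0,s_0)$. Their first components are exactly the reachable states of $\mathcal M$. Let $R$ be the set of their second components. For a reachable pair $(x,s)$, the distribution $\mu(t)=\sum_{x'}\pi(x)(x')\delta(x')(t)$ is an $R$-choice at $s$. Hence $R$ is viable, and by Lemma 2 each edge leaving $(x,s)$ projects to a transition satisfying (4).

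Related states have equal labels. So if $\mathcal M$ avoids $\alpha$, then $R$ has no state labelled $\alpha$. If $\mathcal M$ reaches $\alpha$, we obtain $E$ by projecting a path of pairs and removing its cycles. In each case $v\in Q(R,E)$ for an admissible pair. ∎

## B Complements to Section 3

### B.1 The Upper Bound

**Proof of Lemma 4.** Let $N=kd+h(d)$. By minimality, $h(i)\ge N-ki$ for all $i\in\mathbb N$. The sum of all $h(i)$ is the number of transitions. Hence
$$m\ge\sum_{i\ge0}\max(N-ki,0)\ge\int_0^{N/k}(N-kx)\,dx=\frac{N^2}{2k}.\qquad∎$$

**Proof of Lemma 5.** We identify a class of $\sim$ by $k$ tight constraints, in the spirit of sample compression for half-spaces [6].

Multiply all tests by a common positive denominator of the coefficients of $\mathcal P$. Their coefficients, constant terms included, become integers. We can compute in polynomial time a bound $L\ge1$ on their absolute values. Put $\epsilon=1/((k+1)!\,L^{k+1})$.

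Given $v$, consider the points $(v',\tau)\in\mathbb R^k\times[0,1]$ such that
$$\varphi(v')\ge0\ \text{ for the tests that }v\text{ passes},\qquad\varphi(v')\le-\tau\ \text{ for the other tests}.$$
They form a bounded polyhedron, since $v$ passes the tests $p$ and $1-p$. It contains $(v,\tau)$ for small $\tau>0$. The maximum of $\tau$ is thus positive and attained at a vertex, so by Cramer's rule it is at least $\epsilon$.

Consequently, fixing $\tau=\epsilon$ leaves a nonempty polytope in $[0,1]^k$. Let $v'$ be one of its vertices. Then $v'\sim v$, and $v'$ is the unique solution of $k$ equations, each of the form $\varphi=0$ or $\varphi=-\epsilon$.

It remains to write these equations down. A test is specified by a *head* and a *mask* of $d$ bits. The mask selects $U$ for tests of the last kind and is ignored otherwise. We need six heads per transition, at most two per state and two per parameter, so at most $8m$ heads. Including the choice of right-hand side in the head makes this $16m$.

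List the equations in order of their heads. The heads then form one of at most
$$\binom{16m+k-1}{k}\le\Big(\frac{17\mathrm em}{k}\Big)^k\le\Big(\frac{47m}{k}\Big)^k$$
multisets. The word consists of the lexicographic rank of this multiset, followed by the $k$ masks. It has the stated length. Recovering the multiset from its rank and solving the system take polynomial time. Words that do not define a unique valuation are rejected. ∎

**Proof of Lemma 6.** Let $R_v$ be the greatest subset of $T$ that is viable under $v$. Take a word yielding $v'\sim v$, and let $H$ be the set of wide states of $R_v$. Let $R$ be the result of step 2. We claim that $R=R_v$.

Each narrow state of $R_v$ has an $R_v$-choice under $v$, hence under $v'$. So step 2 starts from a superset of $R_v$ and never deletes a state of $R_v$. This gives $R_v\subseteq R$.

Conversely, each narrow state of $R$ has an $R$-choice under $v'$, hence under $v$. Each wide state of $R$ lies in $H\subseteq R_v$. It therefore has an $R_v$-choice under $v$, which is an $R$-choice because $R_v\subseteq R$. Thus $R$ is viable under $v$, and $R\subseteq R_v$.

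By Lemma 3, $v\in Q(R^*,E^*)$ for some admissible pair, and $R^*\subseteq R_v$. Then $(R_v,E^*)$ is admissible, and $E^*$ satisfies (4) under $v$, hence under $v'$. So step 3 succeeds. The set $E$ that it finds satisfies (4) under $v'$, hence under $v$. Therefore $v\in Q(R,E)$. ∎

**Proof of Theorem 1.** By Lemmas 4 and 5, codes have at most $b$ bits. The decoder only returns admissible pairs. By Lemmas 3 and 6, $Z$ is therefore the union of the sets $Q(R,E)$ over the accepted codes. Each of these sets is defined by at most six inequalities per transition, two per state and two per parameter. Its emptiness is decidable in polynomial time by linear programming [15]. This proves (b).

For (a), convert the decoder for $\mathcal P$, in polynomial time, into a circuit of AND and NOT gates. Its inputs are the bits of the code. Its outputs are bits $\rho_s$ and $\sigma_{st}$ indicating $R$ and $E$, all zero on rejection.

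We use the standard linear simulation of circuits (see [17]). The inputs are Boolean variables, and each circuit gate has a real variable $y$. The negation of $x$ is written $y=1-x$. The conjunction of $x$ and $x'$ is written $0\le y\le x$, $y\le x'$, $y\ge x+x'-1$. By induction, once the inputs are fixed, every gate variable is forced to its correct value.

Now add $v\in[0,1]^k$ and $\rho_{s_0}=1$. As in [1], take a real variable $\theta_{st}$ per transition, and impose
$$0\le\theta_{st}\le\rho_t,\qquad\sum_{t\in\mathrm{Succ}(s)}\theta_{st}=\rho_s,\qquad\theta_{st}>\sigma_{st}-1 .$$
Finally, add the four inequalities $0\le\ell_{st}\le\theta_{st}\le u_{st}\le1$, each relaxed by $M(1-\rho_s)$, where $M$ bounds the absolute values of all endpoints on $[0,1]^k$.

A rejected code violates $\rho_{s_0}=1$. For an accepted code, the constraints of a state $s\notin R$ are satisfied by $\theta_{st}=0$. Those of a state $s\in R$ say that $(\theta_{st})_t$ is an $R$-choice that is positive on $E$. By Lemma 2, they can all be satisfied iff $v\in Q(R,E)$. ∎

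### B.2 The Lower Bound

**Proof of Proposition 1.** Let $\xi_{ij}$ be 1 if $x_{ij}$ is alive and 0 otherwise. The gate $c_i$ is alive iff row $i$ of $\xi$ has at least $r$ ones. By Lemma 2, $e$ is alive iff $\sum_jp_j\le C$. The gate $o$ is alive iff $e$ and all the $c_i$ are.

If row $l$ of $\xi$ has exactly $r$ ones, then $\bar x_{lj}$ is alive iff $\xi_{lj}=0$. If this is the case for all $l<i$, the alive weight of $x_{ij}$ is $p_j+1-W_i+\sum_{l<i}w_l(1-\xi_{lj})$. We then have
$$\xi_{ij}=1\iff p_j\ge w_i+\sum_{l<i}w_l\xi_{lj}.\tag{6}$$

Suppose that $o$ is alive. We show by induction on $i$ that $p_j\ge\sum_{l\le i}w_l\xi_{lj}$ for all $j$, and that row $i$ has exactly $r$ ones. If $\xi_{ij}=1$, the inequality is (6). If $\xi_{ij}=0$, it is the induction hypothesis, or $p_j\ge0$ when $i=1$. Row $i$ has at least $r$ ones because $c_i$ is alive. If it had more, summing the inequalities over $j$ would give
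$$rW_n+\eta=C\ge\sum_jp_j\ge rW_i+w_i ,$$
contradicting (5). This completes the induction. So $\xi$ is balanced and $v\ge a_\xi$ coordinatewise. The coordinates of $a_\xi$ sum to $rW_n=C-\eta$, hence $v\in\Delta_\xi$.

Conversely, let $v\in\Delta_\beta$ with $\beta$ balanced, and suppose that $\xi$ and $\beta$ agree on the rows before $i$. By (5),
$$w_i\beta_{ij}\le p_j-\sum_{l<i}w_l\beta_{lj}\le w_i\beta_{ij}+(W_n-W_i)+\eta<w_i\beta_{ij}+w_i .$$
So (6) gives $\xi_{ij}=\beta_{ij}$. By induction $\xi=\beta$, and all $c_i$ are alive. Since $\sum_jp_j\le C$, so are $e$ and $o$.

Finally, suppose that $(a_\beta+a_{\beta'})/2\in\Delta_{\beta''}$. Each coordinate of $a_\beta+a_{\beta'}-2a_{\beta''}$ is an integer multiple of $w_n$ lying in $[0,2\eta]$. As $2\eta<w_n$, it is zero. Finite expansions in base $r+2\ge3$ are unique, so $\beta+\beta'=2\beta''$. This forces $\beta=\beta'$. ∎

**Proof of Theorem 2.** *Upper bounds.* Theorem 1 gives $I(k,m)\le b$ and $D(k,m)\le8m\,2^b$. When $m/k\to\infty$, both $k\log(47m/k)$ and $\log(8m)$ are $o(\sqrt{km})$. Also $\log(47x)\le6\sqrt x$ for $x\ge1$, so $b\le9\sqrt{km}$.

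For the lower bounds it suffices to treat Cons. Indeed, if all states have the same label $\alpha$ and $\alpha'\ne\alpha$, then $\mathrm{Cons}(\mathcal P)=\mathrm{Reach}(\mathcal P,\alpha)=\mathrm{Avoid}(\mathcal P,\alpha')$. Adding unused parameters does not affect the arguments below.

*The construction.* Take $q$ copies of $\mathcal B(r,n)$ with disjoint states and parameters, and one further parameter $p_0$. Add a gate $f$ with weight $p_0$ to a sink and weights $2^{-1},\dots,2^{-qgn}$ to the $qgn$ gates $x_{ij}$. The initial state is a gate with weight $1/(q+1)$ to $f$ and to each of the $q$ output gates. The resulting pIMC $\mathcal P$ is simple, and its only cycles are the loops on sinks.

Counting each state together with its outgoing transitions, one block contributes the following to the size.

| sinks | $x_{ij}$ | $\bar x_{ij}$ | $c_i$ | $e$ | $o$ |
|---|---|---|---|---|---|
| $2g+2$ | $g(n^2+5n)/2$ | $ng^2$ | $n(g+1)$ | $g+2$ | $n+2$ |

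The two extra states contribute $qgn+q+4$. As $g\ge2$, the size of $\mathcal P$ is at most
$$q\Big(\frac{gn^2}2+n\big(g^2+\tfrac92g+2\big)+3g+11\Big)\le q\Big(\frac{gn^2}2+8ng^2\Big)\le\frac{qg}2(n+8g)^2.\tag{7}$$

Let $\boldsymbol\beta=(\beta^1,\dots,\beta^q)$ range over the $N=\binom gr^{qn}$ tuples of balanced matrices. By Proposition 1,
$$Z=\mathrm{Cons}(\mathcal P)=\bigcup_{\boldsymbol\beta}\ \Delta_{\beta^1}\times\dots\times\Delta_{\beta^q}\times[t_{\boldsymbol\beta},1],$$
where the last factor is the range of $p_0$. Here $1-t_{\boldsymbol\beta}$ is the number whose binary digits are the entries of $\boldsymbol\beta$. So the $t_{\boldsymbol\beta}$ are distinct and lie in $(0,1)$.

*Integer variables.* By Proposition 1, the $N$ points $(a_{\beta^1},\dots,a_{\beta^q},1)$ satisfy the hypothesis of Lemma 1. Hence $\mathrm{int}(Z)\ge\log N$.

*Descriptions.* The products of simplices above are compact and have nonempty interior. They are pairwise disjoint, since a valuation determines which gates are alive. So if $y$ is interior to the product indexed by $\boldsymbol\beta$, then $Z$ coincides near $(y,t_{\boldsymbol\beta})$ with the half-space $p_0\ge t_{\boldsymbol\beta}$.

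Suppose that no nonzero polynomial of a given description vanishes identically on the hyperplane $p_0=t_{\boldsymbol\beta}$. We can then choose $y$ so that none of them vanishes at $(y,t_{\boldsymbol\beta})$. The description has a constant truth value near that point, a contradiction. Thus each of the $N$ distinct linear polynomials $p_0-t_{\boldsymbol\beta}$ divides a nonzero polynomial of the description. Hence $\mathrm{desc}(Z)\ge N$.

*Part (a).* Put $\Lambda=\sqrt{2m/k}$ and choose
$$r=\big\lfloor\sqrt{\min(k,\Lambda)}\big\rfloor,\qquad q=\lfloor(k-1)/g\rfloor,\qquad n=\lfloor\Lambda\rfloor-8g .$$
Then $g\to\infty$, $qg=(1-o(1))k$ and $n=(1-o(1))\Lambda$. There are $qg+1\le k$ parameters, and by (7) the size is at most $k\Lambda^2/2=m$. Since $\binom gr\ge2^g/(g+1)$,
$$\log N\ge qgn\Big(1-\frac{\log(g+1)}g\Big)=(1-o(1))\,k\Lambda=(1-o(1))\sqrt{2km}.$$

*Part (b).* Take $r=1$ and replace $p_2$ by $W_n-p_1$ throughout the block. We call the result the *one-parameter block*. If $p_1>W_n$, then $e$ has an empty interval and $o$ is not alive. Otherwise Proposition 1 applies to the point $(p_1,W_n-p_1)$. So $o$ is alive iff this point is one of the $2^n$ points $a_\beta$. The substitution is affine, so the midpoint of two such values of $p_1$ is not such a value.

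Join $q$ one-parameter blocks by an initial gate with weight $1/q$ to each output. Lemma 1 gives $\mathrm{int}(Z)\ge qn$, and by (7) the size is at most $q(n^2+32n)\le33qn^2$. Choose $q=\min(k,\lfloor m/33\rfloor)\ge k/66$ and $n=\lfloor\sqrt{m/(33q)}\rfloor\ge1$. The size is then at most $m$, and
$$qn\ge\tfrac12\sqrt{qm/33}\ge\sqrt{km}/94.\qquad∎$$

### B.3 Solving Time

We use the hypotheses in the following forms, which follow from the sparsification lemma [9].

- Under SETH, for every $\delta>0$ there are $\kappa$ and $c$ such that satisfiability of $\kappa$-CNF formulas with $N$ variables and at most $cN$ clauses cannot be decided in time $O(2^{(1-\delta)N})$.
- Under ETH, satisfiability of 3-CNF formulas with $N$ variables and $M$ clauses cannot be decided in time $2^{o(N+M)}$.

**Proof of Theorem 3.** Part (a) follows from Theorem 1(b), since $(47m/k)^k$ is polynomial for fixed $k$. For (b) and (c) it again suffices to treat consistency.

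Let $\gamma=\lfloor\log\binom gr\rfloor$. As $g/\gamma\to1$, we can fix $g=2r$, depending only on $\varepsilon$, with $(1-\varepsilon)g/\gamma\le1-\varepsilon/2$. We take $k=g$. Fix a surjection $\psi$ from the $r$-element subsets of $\{1,\dots,g\}$ onto $\{0,1\}^\gamma$.

Given a $\kappa$-CNF formula with $N$ variables and $M$ clauses, split its variables into $n=\lceil N/\gamma\rceil$ batches of $\gamma$, padding the last one. Extend $\mathcal B(r,n)$ with the following states:

- for each $i$ and each $r$-element subset $J$, a gate $y_{iJ}$ with weight $1/r$ to each $x_{ij}$ with $j\in J$;
- for each clause, a gate with weight 1 to each $y_{iJ}$ such that assigning $\psi(J)$ to batch $i$ makes a literal of the clause true;
- an initial gate with weight $1/(M+1)$ to $o$ and to each clause gate.

If $o$ is alive, then $v\in\Delta_\beta$ for a balanced $\beta$, and $y_{iJ}$ is alive iff $J$ is the support of row $i$ of $\beta$. A clause gate is then alive iff the assignment obtained from these rows through $\psi$ satisfies the clause. Every assignment arises from some $\beta$. So this simple pIMC is consistent iff the formula is satisfiable.

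For fixed $\kappa$, the pIMC is built in polynomial time and has size $m=gn^2/2+O(n+M)$. If $M\le cN$, then
$$\sqrt{2km}=gn+O(1)=(g/\gamma)N+O(1).$$
An algorithm with the running time in (b) would therefore decide satisfiability in time $2^{(1-\varepsilon/2)N}N^{O(1)}$ for all fixed $\kappa$ and $c$. This contradicts SETH with $\delta=\varepsilon/3$.

For (c), apply the same reduction to 3-CNF formulas, using the one-parameter block and $\gamma=1$. Then $\sqrt m=O(N+M)$, and the claim follows. ∎

## C Complements to Section 4

**Proof of Theorem 4.** Each level $i\ge1$ contributes 9 to the size, and the remaining states contribute 24.

Theorem 1 of [1] states in particular that, for an interval Markov chain and $0<\lambda<1$, an implementation reaching $\alpha$ with probability at least $\lambda$ exists under one semantics iff one exists under the other. We use the once-and-for-all semantics. For every $p\in[0,1]$, all states have an $S$-choice, and the only cycles are the loops on the sinks. So the maximal probability $\mathrm{val}(s)$ of reaching $\top$ from $s$ is attained, and is computed by backward induction. In particular
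$$\mathrm{val}(y_1)=p,\qquad\mathrm{val}(y_2)=1-p,\qquad\mathrm{val}(y_3)=1-p^2 .$$

Define
$$\zeta_0=p,\qquad\zeta_i=|\zeta_{i-1}|-3^{-i},\qquad K_i=1+2\sum_{l=1}^i9^{-l},\qquad G_i=K_i+p^2-\zeta_i^2 .$$
We claim that
$$\mathrm{val}(A_i)=2^{-i-1}(G_i+3^{-i}\zeta_i),\qquad\mathrm{val}(B_i)=2^{-i-1}(G_i-3^{-i}\zeta_i).\tag{8}$$
For $i=0$ these expressions are $(1+p)/2$ and $(1-p)/2$, as required.

Let $i\ge1$. By induction, the larger and the smaller of the two values at level $i-1$ are $2^{-i}(G_{i-1}\pm3^{1-i}|\zeta_{i-1}|)$. The best choice at $A_i$ puts probability $\frac12$ on the larger. The best choice at $B_i$ puts $\frac13$ on the larger and $\frac16$ on the smaller. Thus
$$\mathrm{val}(A_i)=2^{-i-1}\big(G_{i-1}+3^{1-i}|\zeta_{i-1}|\big),\qquad\mathrm{val}(B_i)=2^{-i-1}\big(G_{i-1}+3^{-i}|\zeta_{i-1}|+2\cdot9^{-i}\big).$$
The definitions give
$$G_i=G_{i-1}+2\cdot3^{-i}|\zeta_{i-1}|+9^{-i}\qquad\text{and}\qquad3^{-i}\zeta_i=3^{-i}|\zeta_{i-1}|-9^{-i}.$$
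Adding and subtracting these two identities proves (8).

It follows that
$$\mathrm{val}(s_0)=2^{-n-2}(G_n+1-p^2)=2^{-n-2}(K_n+1-\zeta_n^2).$$
Take $\lambda=2^{-n-2}(K_n+1)$, which lies in $(0,1)$. Then $\mathrm{val}(s_0)\ge\lambda$ iff $\zeta_n=0$. We unwind the recursion, using $3^{-i}>\sum_{l>i}3^{-l}$. This shows that $\zeta_n=0$ iff $\zeta_{i-1}=\pm3^{-i}\pm\dots\pm3^{-n}$ for some choice of signs. For $i=1$ and $p\ge0$, this is the set $Z_n$.

(a) Expansions in base 3 with digits in $\{-1,0,1\}$ of a given finite length are unique. So $Z_n$ has $2^{n-1}$ points. The midpoint of two of them has a digit 0 and is therefore outside $Z_n$. Lemma 1 gives $\mathrm{int}(Z_n)\ge n-1$. Each point of $Z_n$ is isolated, so in any description it is a root of a nonzero polynomial. Hence $\mathrm{desc}(Z_n)\ge2^{n-1}$.

(b) Suppose that the constraint problem has $N_1$ Boolean variables, $N_2$ real variables and $N_3$ atoms. Fix the Booleans and the sign of the polynomial of each atom. There are at most $2^{N_1}3^{N_3}$ such cases, and the set of solutions is a union of some of them.

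In each case, replace every condition $f>0$ or $f<0$ by $fy^2=1$ or $fy^2=-1$, with a fresh variable $y$. This yields a real algebraic set defined by equations of degree at most 4 in $\nu\le N_2+N_3$ variables. By Milnor's bound [13], such a set has at most $4\cdot7^{\nu-1}$ connected components. For a case consisting of solutions, each component projects to a connected subset of $Z_n$, that is, to a single point. Therefore
$$2^{n-1}\le2^{N_1}3^{N_3}7^{N_2+N_3}\le21^{N_1+N_2+N_3},$$
and $N_1+N_2+N_3\ge(n-1)/\log21\ge(n-1)/5$. ∎
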